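\documentclass{article}
\usepackage{fullpage,microtype,natbib,hyperref}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Reg}{Reg}
\renewcommand{\hat}{\widehat}

\title{Dropout: Optimal Capacity Control on Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that dropout is a nearly minimax optimal estimator, for every design and every scale-invariant family of units. For the squared loss with Gaussian noise, we identify one geometric quantity that determines the minimax regret against the dropout objective. After a fixed rescaling, every minimizer of the empirical objective attains this regret up to a factor $O(p^{-1}\log^3(2k))$, where $p$ is the dropout rate and $k$ is essentially the expected number of retained units. The factor does not depend on the sample size, the dimension or the data. For matrix completion and two-layer ReLU networks, we show that tuned dropout attains, up to logarithms, the minimax risk over the class its regularizer controls, on every sampling pattern and every set of inputs. The proofs rest on an identity between dropout and $Q$-aggregation, and on a new inequality for convex hulls. The inequality also shows that least squares over the convex hull of any $N$ points is minimax optimal, up to a logarithmic factor and an additive term proportional to $\log N$.
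\end{abstract}

\section{Introduction}\label{sec:intro}

Dropout trains a model while deleting its units at random. It was proposed as an inexpensive way to average many models \citep{hinton,srivastava}, and it is now a standard regularizer. For the squared loss, its effect is to add an explicit, data-dependent penalty to the training error.

\citet{arora} asked how this penalty controls capacity. They showed that small values of its expectation imply small Rademacher complexity, for matrix completion under product sampling and for two-layer ReLU networks under a retentiveness condition. This yields generalization bounds of order $n^{-1/2}$. It leaves open how accurate dropout actually is, and whether another method could do much better with the same data. Rademacher complexity cannot settle either question: two designs can have the same complexity, up to constants, and polynomially different minimax risks (Section~\ref{sec:models}). There is also reason for doubt. Dropout is a form of penalized least squares, and least squares is known to be polynomially suboptimal on some convex classes \citep{birge,chatterjee}.

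We answer both questions, up to logarithmic factors, for all designs at once. The paper makes the following contributions.
\begin{enumerate}
\item Section~\ref{sec:agg} shows that the dropout objective is exactly a $Q$-aggregation functional. We define the capacity of dropout and prove matching bounds in terms of it: an oracle inequality for dropout, and a lower bound for all estimators (Theorem~\ref{thm:main}). The units may be neurons, rank-one matrices or whole deep networks.
\item Section~\ref{sec:models} treats matrix completion and two-layer ReLU networks. Tuned dropout is nearly minimax on every design (Theorem~\ref{thm:ball}). For bounded retentive inputs, its population excess risk has the optimal dependence on $n$, up to logarithms, for each input distribution separately (Theorem~\ref{thm:random}).
\item Section~\ref{sec:hull} gives the geometric reason. The local Gaussian width of a convex hull is governed by its generating set and by its entropy at a \emph{single} scale (Theorem~\ref{thm:hull}). Hence least squares can be far from optimal on a convex set only if the extreme points are themselves complex (Theorem~\ref{thm:lse}).
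\end{enumerate}

\subsection{Related Work}

The explicit regularizer of dropout was studied for generalized linear models by \citet{wager}, for factored linear models by \citet{cavazza} and \citet{mianjy18}, and for deep networks by \citet{wei}. \citet{jain} prove fast rates for dropout in convex problems, and \citet{mianjy20} analyze dropout training in the lazy regime. \citet{manita} and \citet{yao} study approximation by dropout networks. \citet{blanchet} show that dropout solves a game against an adversary who corrupts the covariates, which is a different notion of optimality. The closest work is that of \citet{arora}, from which we take the two models and the class $\cF_\alpha$. Their lower bound concerns Rademacher complexity. To our knowledge, no earlier result compares the risk of dropout with that of all estimators on an arbitrary design.

The $Q$-aggregation functional was introduced by \citet{rigollet}. \citet{dai} and \citet{lecue} proved that it has optimal regret against the best member of a finite dictionary, in the worst case over dictionaries. The same functional underlies negative correlation learning \citep{liu}. Our use of a negative quadratic term follows these works, \citet{audibert} and \citet{liang}. What is new here is the remainder term, which is nearly optimal for \emph{each} infinite dictionary and each ensemble size.

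\paragraph{Optimality of Least Squares.} Minimax rates are described by local entropy at one scale \citep{lecam,yang,neykov}. The risk of least squares is described by local Gaussian width \citep{chatterjee}, which also depends on all finer scales. The two can differ polynomially \citep{birge,kur24}; see \citet{kur23} and \citet{prasadan} for general results on when and why. Optimality over $\ell_1$ and trace-norm balls is classical under conditions on the design \citep{raskutti,rohde}. For general polytopes, arguments based on approximation by subspaces lose a \emph{multiplicative} power of the logarithm of the number of vertices \citep{carl,nikolov}. For neurons or rank-one matrices that is a power of the dimension, whereas our loss of this kind is additive. The closest inequality to Theorem~\ref{thm:hull} is that of \citet{bousquet}, whose entropy term is the covering number of the generating set, without a logarithm. Our proof combines Maurey's sampling argument \citep{pisier} with the merge-and-reduce idea from computational geometry \citep{matousek}.

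\subsection{Notation and Preliminaries}

Except in Section~\ref{sec:gen}, the design $x_1,\dots,x_n$ is fixed and arbitrary. We identify a predictor with its vector of values in $\R^n$, and write $\langle f,g\rangle=\frac1n\sum_if_ig_i$ and $\|f\|^2=\langle f,f\rangle$. We observe
\[
y=\theta+\sigma\xi,\qquad \xi\sim N(0,I_n),
\]
where $\theta\in\R^n$ is arbitrary. Put $s=\sigma/\sqrt n$ and $G(f)=\sqrt n\langle\xi,f\rangle$. Then $G(f)\sim N(0,\|f\|^2)$, and
\begin{equation}\label{eq:basic}
\|f-\theta\|^2-\|g-\theta\|^2=\|f-y\|^2-\|g-y\|^2+2sG(f-g).
\end{equation}
The minimax risk of a set $K$ is $\cM(K)=\inf_{\tilde f}\sup_{\theta\in K}\E\|\tilde f-\theta\|^2$. The infimum is over all estimators, which may depend on the design, on $K$ and on $\sigma$.

We write $\cB(c,r)$ for a closed ball. An $\epsilon$-packing is a set whose pairwise distances exceed $\epsilon$, and $N(A,\epsilon)$ is the size of the largest $\epsilon$-packing in $A$. A maximal $\epsilon$-packing is an $\epsilon$-net. Logarithms are natural, and $C$ denotes an absolute constant whose value may change from line to line.

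\section{Dropout as Aggregation}\label{sec:agg}

Let $\cH\subseteq\R^n$ be the set of possible outputs of one unit. We assume only that $\cH\ne\{0\}$ is closed and that $th\in\cH$ for all $t\in\R$ and $h\in\cH$. Three examples are the following.
\begin{itemize}
\item \emph{ReLU networks.} The units are $x\mapsto u\,(v^\top x)_+$. We let $d$ be the rank of the design.
\item \emph{Matrix completion.} The design is any list of entries, repetitions allowed, and the units are $(i,j)\mapsto u_iv_j$. We let $d$ be the number of observed rows plus the number of observed columns.
\item \emph{Parallel branches.} A unit is a network of any fixed architecture with a linear output layer.
\end{itemize}
If the set of outputs is not closed, we take its closure, which amounts to allowing limits of minimizing sequences.

A network of width $m$ is a tuple $h\in\cH^m$. Let $z_1,\dots,z_m$ be independent, equal to $0$ with probability $p\in(0,1)$ and to $1/(1-p)$ otherwise. The dropout objective is
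\begin{equation}\label{eq:drop}
\hat L_{\rm drop}(h)=\E_z\Big\|y-\sum_jz_jh_j\Big\|^2=\Big\|y-\sum_jh_j\Big\|^2+\hat R(h),\qquad \hat R(h)=\frac p{1-p}\sum_j\|h_j\|^2 .
\end{equation}
Throughout, we assume that $m(1-p)\ge1$, and we put
\[
k=m(1-p)+p,\qquad \nu=p/k .
\]
Thus $m\ge2$, $1\le k\le m$ and $\nu\le1/2$. For $g\in\cH^m$, let $\bar g=\frac1m\sum_jg_j$ be its mean and let $V(g)=\frac1m\sum_j\|g_j-\bar g\|^2$ be its variance.

\begin{proposition}\label{prop:identity}
Let $g_j=mh_j/(1-\nu)$. Then $\hat L_{\rm drop}(h)=\nu\|y\|^2+(1-\nu)Q(g)$, where
\[
Q(g)=\|y-\bar g\|^2+\nu V(g)=(1-\nu)\|y-\bar g\|^2+\frac\nu m\sum_j\|y-g_j\|^2 .
\]
\end{proposition}

The last expression is the $Q$-aggregation functional. So dropout has two effects: it shrinks the prediction by the known factor $1-\nu$, and it penalizes disagreement among the units. We undo the shrinkage. The \emph{dropout estimator} is
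\[
\hat f=\frac1{1-\nu}\sum_j\hat h_j ,
\]
where $\hat h$ is any measurably chosen global minimizer of \eqref{eq:drop}. We compare an estimator $\tilde f$ with an oracle that sees noiseless labels:
\[
\opt(\theta)=\min_{g\in\cH^m}\big\{\|\theta-\bar g\|^2+2\nu V(g)\big\},\qquad
\Reg(\tilde f)=\sup_{\theta\in\R^n}\big\{\E\|\tilde f-\theta\|^2-\opt(\theta)\big\}.
\]
The approximation error enters with constant one. Taking $g_j=mh_j$, and then taking all $g_j$ equal, gives
\begin{equation}\label{eq:optbounds}
\opt(\theta)\le\min_{h\in\cH^m}\Big\{\Big\|\theta-\sum_jh_j\Big\|^2+2\hat R(h)\Big\},\qquad \opt(\theta)\le\min_{f\in\cH}\|\theta-f\|^2 .
\end{equation}

\begin{definition}[Capacity]
For $v\ge0$, let $\cE(v)$ be the set of means $\E g$ of finitely supported random vectors $g\in\cH$ with $\E\|g-\E g\|^2\le v$. The capacity at level $v$ is
\[
D(v)=\max_{c\in\R^n}\ \log N\big(\cE(v)\cap\cB(c,16),\,8\big).
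\]
\end{definition}

Since $\cE(t^2v)=t\,\cE(v)$, the number $D(k)$ describes ensembles at any resolution $t$, provided that their variance is at most $kt^2$. In particular, $D(0)$ is the doubling dimension of a single unit. The following is our main result.

\begin{theorem}\label{thm:main}
For every $\cH$, $m$, $p$ and $\sigma>0$ as above,
\[
\frac1{512}\cdot\frac{\sigma^2D(k)}n\ \le\ \inf_{\tilde f}\Reg(\tilde f)\ \le\ \Reg(\hat f)\ \le\ \frac{C\log^3(2k)}p\cdot\frac{\sigma^2D(k)}n .
\]
Moreover, for every $\theta\in\R^n$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\|\hat f-\theta\|^2\le\opt(\theta)+\frac{C\sigma^2}{pn}\big(D(k)\log^3(2k)+t\big).
\]
\end{theorem}

The estimator uses neither $\sigma$ nor $D(k)$. There is no bound on the weights and no condition on the design, and the penalty is the empirical one that training minimizes. The next proposition locates the capacity between two familiar extremes.

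\begin{proposition}\label{prop:cap}
For $k\ge1$, we have $\log4\le D(0)\le D(k)\le CkD(0)\log(2k)$ and $D(k)\le\log5\cdot\dim\operatorname{span}\cH$. For ReLU networks and for matrix completion, $D(0)\le Cd\log(2n)$.
\end{proposition}

In these two models the remainder is therefore always $\tilde O(\sigma^2kd/(pn))$, however wide the network is. On a favorable design it is smaller, and dropout gains as much from that design as any estimator can, up to the stated factor.

For bounded $k$ the logarithms disappear. The smallest case already gives a precise sense in which dropout is an optimal way to average models.

\begin{corollary}\label{cor:two}
Let $m=2$ and $p=1/2$. Then for every $\cH$ and every $\theta\in\R^n$,
\[
\E\|\hat f-\theta\|^2-\min_{f\in\cH}\|f-\theta\|^2\le C\,\cM(\cH).
\]
If $\cH$ is not convex, then for every estimator with values in $\cH$ the supremum over $\theta$ of the left side is infinite.
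\end{corollary}

Thus two copies of an architecture, trained with dropout between them, compete with the best single copy on every target. The price is a constant times the risk that is unavoidable even when the model is correct. The second statement is a version of the observation of \citet{lee} that non-convex classes resist fast agnostic rates.

\section{Matrix Completion and Non-linear Networks}\label{sec:models}

We now turn to the ordinary minimax risk over the class that the regularizer controls,
\[
\cF_\alpha=\Big\{\sum_jh_j:\ h_j\in\cH,\ \sum_j\|h_j\|\le\alpha\Big\},
\]
where the sums are finite and of any length. For ReLU units this is the empirical version of the class of \citet{arora}. For matrix completion it is a weighted trace-norm ball whenever the empirical distribution of the entries is a product. Put
\[
r_\alpha^2=\log^{3/2}(e+\alpha/s)\,\big(\cM(\cF_\alpha)+s^2D(0)\big).
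\]

\begin{theorem}\label{thm:ball}
Suppose that $p\ge1/2$ and $\nu\alpha^2\ge r_\alpha^2$. Then for every $\theta\in\R^n$,
\[
\E\|\hat f-\theta\|^2\le\min_{f\in\cF_\alpha}\|f-\theta\|^2+C\nu\alpha^2 .
\]
For ReLU networks and for matrix completion, on any design, if $\alpha^2\ge\sigma^2d/n$ then
\[
r_\alpha^2\le C\log^{3/2}(e+\alpha/s)\log(2n)\,\cM(\cF_\alpha).
\]
\end{theorem}

If $r_\alpha^2\le\alpha^2/3$, then at every width $m\ge\alpha^2/r_\alpha^2$ there is an admissible $p\ge1/2$ with $\nu\alpha^2=r_\alpha^2$. With this rate, dropout is minimax optimal in both models up to logarithms that do not involve the dimension. In the remaining case $r_\alpha^2>\alpha^2/3$, predicting zero already has risk at most $3r_\alpha^2$ on $\cF_\alpha$.

The minimax risk depends strongly on the design. Consider $d_0\times d_0$ matrices with $d_0\le n\alpha^2/\sigma^2\le d_0^3$. If only the diagonal is observed, then $\cF_\alpha$ is a Euclidean ball and $\cM(\cF_\alpha)\asymp\sigma^2d_0/n$. If all entries are observed equally often, then it is a trace-norm ball and $\cM(\cF_\alpha)\asymp\alpha\sigma\sqrt{d_0/n}$ \citep{rohde}. In both cases the Gaussian complexity is of order $\alpha\sqrt{d_0/n}$. Theorem~\ref{thm:ball} gives the right rate in both, and on all patterns for which the right rate is not known.

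\subsection{Generalization Bounds}\label{sec:gen}

Now let $(x_i,y_i)$ be i.i.d., let $P$ be the law of $x$, and consider ReLU units. Write $\|\cdot\|_P$ for the $L_2(P)$ norm and $L(f)=\E(y-f(x))^2$ for the population risk. Define $\cF_\alpha^P$ like $\cF_\alpha$, with $\|\cdot\|_P$ in place of $\|\cdot\|$. Let $\cM_P$ be the minimax squared $L_2(P)$ error from $n$ samples of $y=f(x)+N(0,1)$, over $f\in\cF_\alpha^P$, when $P$ is known. Let $\Sigma=\E xx^\top$, and let $d$ now denote its rank.

\begin{assumption}\label{ass}\normalfont
The law $P$ is $\beta$-retentive in the sense of \citet{arora}: $\E(v^\top x)_+^2\ge\beta\,\E(v^\top x)^2$ for all $v$. Almost surely, $x^\top\Sigma^\dagger x\le\beta B^2$ and $\E[\exp(y^2/Y^2)\mid x]\le2$, where $Y=4(1+\alpha B)$.
\end{assumption}

The last condition allows arbitrary labels in $[-1,1]$, as well as the Gaussian model that defines $\cM_P$.

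\begin{theorem}\label{thm:random}
There is an absolute constant $C_0$ with the following property. Suppose that Assumption~\ref{ass} holds, $p\ge1/2$, $\alpha^2\ge d/n$, and
\[
\nu\alpha^2\ge C_0Y^2\log^2(3n+\alpha\sqrt n)\,\cM_P .
\]
Then with probability at least $1-2/n$, every minimizer of the empirical dropout objective satisfies
\[
L(\hat f)\le\inf_{f\in\cF_\alpha^P}L(f)+C\nu\alpha^2 .
\]
\end{theorem}

For fixed $P$ and $\alpha$, the agnostic excess risk of tuned dropout is thus $O(\cM_P\log^2n)$. No method has worst-case expected excess risk below $\cM_P$, even if it knows $P$ and the model is correct. Unlike Theorem~\ref{thm:ball}, this statement is sharp only in $n$, because $Y$ grows with the dimension.

\section{Role of Convexity}\label{sec:hull}

Fano's inequality gives lower bounds from entropy at one scale. Upper bounds for least squares require control of a Gaussian process at all finer scales. The next theorem shows that taking convex combinations creates almost no new complexity at the finer scales. For a bounded set $T\subseteq\R^n$, let
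\[
\omega_T(\epsilon)=\E\sup\{G(t-t'):\ t,t'\in T,\ \|t-t'\|\le\epsilon\}.
\]

\begin{theorem}\label{thm:hull}
Let $T\subseteq\R^n$ have diameter $\Delta<\infty$, and let $K=\conv T$. For all $\epsilon>0$ and every ball $\cB(c,r)$ that meets $K$,
\[
\E\sup_{f\in K\cap\cB(c,r)}G(f-c)\le\omega_T(\epsilon)+C\Big(r+\epsilon\log\Big(e+\frac\Delta\epsilon\Big)\Big)\sqrt{\log\big(2N(K,\epsilon)\big)} .
\]
\end{theorem}

The idea is as follows. A point of $K$ is the mean of a random point of $T$. Maurey's argument averages many independent copies of that point, which reduces the variance but multiplies the description length. We instead average just two copies, round the result to a fixed $\epsilon$-net of $K$, and repeat. Each averaging step halves the variance, and each rounding step resets the description length. All rounding errors belong to one fixed set of at most $N(K,\epsilon)^2$ short vectors.

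\begin{theorem}\label{thm:lse}
Let $T\subseteq\R^n$ be compact with diameter $\Delta$, and let $K=\conv T$. Suppose that $q\ge1$ and
\begin{equation}\label{eq:q}
\log N(T,u)\le q\log(e+\Delta/u)\qquad\text{for all }u>0 .
\end{equation}
Then the least squares estimator $\hat\theta=\arg\min_{f\in K}\|y-f\|$ satisfies, for every $\theta\in\R^n$,
\[
\E\|\hat\theta-\theta\|^2\le\min_{f\in K}\|f-\theta\|^2+C\log^{3/2}(e+\Delta/s)\Big(\cM(K)+\frac{\sigma^2q}n\Big).
\]
\end{theorem}

For a polytope with $N$ vertices we may take $q=1+\log N$. This covers $\ell_1$-constrained regression with an arbitrary design matrix. For a trace-norm ball of $d_1\times d_2$ matrices under arbitrary linear measurements, nets of the two unit spheres give $q=C(d_1+d_2)$. Some term that depends on $T$ is necessary, since least squares is not optimal on every convex set.

\section{Conclusion}

Dropout is an aggregation rule, and up to logarithms no estimator improves on its worst-case guarantee on any design. Our results have three limits. They concern global minimizers and make no claim about running time. They require units that share no parameters, so they do not cover dropout inside the layers of a deep network. Finally, we do not know whether the factor $\log^3(2k)$ in Theorem~\ref{thm:main} can be replaced by a constant.

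\clearpage
\appendix
\begin{center}
{\bf\Large Supplementary Materials}
\end{center}

\section{Auxiliary Results}

The results of this section are standard.

\begin{lemma}[Gaussian suprema; \citealp{blm,vdv}]\label{lem:gauss}
Let $A\subseteq\cB(0,r)$ be nonempty and let $T$ be bounded.
\begin{enumerate}
\item[(a)] If $A$ is finite, then $\E\max_A|G|\le r\sqrt{2\log(2|A|)}$.
\item[(b)] With probability at least $1-e^{-t}$, $\sup_AG\le\E\sup_AG+r\sqrt{2t}$.
\item[(c)] $\omega_T(\epsilon)\le C\int_0^\epsilon\sqrt{\log N(T,u)}\,du$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Fano's inequality]\label{lem:fano}
Let $\theta_1,\dots,\theta_N\in\cB(c,R)$ be an $\epsilon$-packing, with $N\ge2$. Every estimator satisfies
\[
\max_i\E_{\theta_i}\|\tilde f-\theta_i\|^2\ge\frac{\epsilon^2}4\Big(1-\frac{R^2/(2s^2)+\log2}{\log N}\Big).
\]
The same holds for random design with Gaussian noise, in the norm $\|\cdot\|_P$.
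\end{lemma}

\begin{lemma}[\citealp{bbm}, Theorem 3.3, with the contraction inequality]\label{lem:bbm}
Let $F$ be a convex symmetric class of functions bounded by $U$, and let $\zeta_i$ be independent random signs. Suppose that $r^2\ge U^2\log(2n)/n$ and
\[
U\,\E\sup_{f\in F,\ \|f\|_P\le r}\frac1n\sum_i\zeta_if(x_i)\le r^2 .
\]
Then with probability at least $1-1/n$, all $f\in F$ satisfy $\big|\|f\|^2-\|f\|_P^2\big|\le\frac1{100}\|f\|_P^2+Cr^2$.
\end{lemma}

\begin{lemma}[From local to global entropy]\label{lem:chain}
Let $A$ have diameter at most $\Delta$, and let $u>0$. If $\log N(A\cap\cB(c,2t),t)\le a$ for all $c\in A$ and $t\ge u$, then $\log N(A,u)\le3a\log(e+\Delta/u)$.
\end{lemma}
\begin{proof}
Covering $A$ by the balls around a maximal $2t$-packing gives $N(A,t)\le e^aN(A,2t)$. Apply this $\lceil\log_2(1+\Delta/u)\rceil$ times, and note that $N(A,t)=1$ for $t\ge\Delta$.
\end{proof}

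\begin{lemma}[Peeling]\label{lem:peel}
Let $b>0$ and $\Lambda\ge1$. Consider a family of pairs $(f_w,\rho_w)$ with $\|f_w\|\le\rho_w$. Suppose that $\E\sup_{\rho_w\le r}G(f_w)\le\Lambda r$ for every $r\ge b\Lambda$ for which the index set is nonempty. Then for $t>0$, with probability at least $1-e^{-t}$,
\[
\sup_w\{bG(f_w)-\rho_w^2\}\le Cb^2(\Lambda^2+t).
\]
In particular, the expectation of the left side is at most $Cb^2\Lambda^2$.
\end{lemma}
\begin{proof}
Let $r_j=2^jb\Lambda$. By Lemma~\ref{lem:gauss}(b) and a union bound, with probability at least $1-e^{-t}$,
\[
\sup_{\rho_w\le r_j}G(f_w)\le r_j\big(\Lambda+\sqrt{2(t+j+1)}\big)\qquad\text{for all }j\ge0 .
\]
Given $w$, take the least $j$ with $\rho_w\le r_j$. Then $\rho_w^2\ge r_j^2/4-r_0^2$, so
\[
bG(f_w)-\rho_w^2\le r_0^2+\Big[br_j(\Lambda+\sqrt{2t})-\frac{r_j^2}8\Big]+\Big[br_j\sqrt{2(j+1)}-\frac{r_j^2}8\Big].
\]
The first bracket is at most $2b^2(\Lambda+\sqrt{2t})^2$. The second is at most $b^2\Lambda^2(2^j\sqrt{2(j+1)}-4^j/8)\le Cb^2\Lambda^2$.
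\end{proof}

\section{Convex Hulls}

The following decomposition is the main tool. It is deterministic and holds in any inner product space.

\begin{lemma}[Merge and round]\label{lem:merge}
Let $K$ be convex with diameter at most $\Delta$, and let $\cN\subseteq K$ be a finite $\epsilon$-net of $K$. Put $J=\lceil2\log_2(e+\Delta/\epsilon)\rceil$. There is a set $\cR\subseteq K-K$ of at most $|\cN|^2$ vectors, each of norm at most $\epsilon$, such that every $f\in\conv\cN$ can be written as
\[
f=\E X+e_f,\qquad e_f\in J\conv\cR,
\]
where $X$ is a random point of $\cN$ with $\E\|X-\E X\|^2\le25\epsilon^2$. In particular, $\E\|X-f\|\le(J+5)\epsilon$.
\end{lemma}
\begin{proof}
Let $\pi:K\to\cN$ be a nearest-point map, and set
\[
\cR=\Big\{\frac{a+b}2-\pi\Big(\frac{a+b}2\Big):\ a,b\in\cN\Big\}.
\]
Midpoints lie in $K$, so these vectors have norm at most $\epsilon$. Let $X_0$ be a random point of $\cN$ with mean $f$. Given the law of $X_j$, take an independent copy $X_j'$ and define $X_{j+1}=\pi((X_j+X_j')/2)$. Then
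\[
X_{j+1}=\frac{X_j+X_j'}2-W_j\qquad\text{with }W_j\in\cR .
\]
Hence $\E X_j-\E X_{j+1}=\E W_j\in\conv\cR$, and $f-\E X_J\in J\conv\cR$.

Let $\tau_j^2=\E\|X_j-\E X_j\|^2$. Independence and the triangle inequality give $\tau_{j+1}\le\tau_j/\sqrt2+\epsilon$. Since $\tau_0\le\Delta$, we obtain
\[
\tau_J\le2^{-J/2}\Delta+\frac{\epsilon}{1-2^{-1/2}}\le5\epsilon .
\]
Take $X=X_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Choose a maximal $\epsilon$-packing $\cN_0$ of $T$, and extend it to a maximal $\epsilon$-packing $\cN$ of $K$. Take $\cR$ and $J$ from Lemma~\ref{lem:merge}. Define
\[
Z_0=\sup_{t,t'\in T,\ \|t-t'\|\le\epsilon}G(t-t'),\qquad Z_1=\max_{w\in\cR}|G(w)|,\qquad Z_2=\max_{a\in\cN}\frac{|G(a-c)|}{\|a-c\|},
\]
with $0/0=0$. Let $f\in K\cap\cB(c,r)$. Write $f$ as a convex combination of points of $T$, and replace each of them by a nearest point of $\cN_0$. This gives $f'\in\conv\cN$ with $\|f-f'\|\le\epsilon$ and $G(f-f')\le Z_0$. Decompose $f'=\E X+e_{f'}$ by Lemma~\ref{lem:merge}. Then $G(e_{f'})\le JZ_1$, and
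\[
G(\E X-c)\le Z_2\,\E\|X-c\|\le Z_2\big(r+(J+6)\epsilon\big),
\]
where the expectations are over $X$ only. Therefore, simultaneously for all such $f$,
\[
G(f-c)\le Z_0+JZ_1+\big(r+(J+6)\epsilon\big)Z_2 .
\]
We have $\E Z_0=\omega_T(\epsilon)$. Lemma~\ref{lem:gauss}(a) gives $\E Z_1\le\epsilon\sqrt{2\log(2|\cN|^2)}$ and $\E Z_2\le\sqrt{2\log(2|\cN|)}$. Finally, $|\cN|\le N(K,\epsilon)$.
\end{proof}

Next we bound the entropy by the minimax risk, using the classical argument in \citet{yang} and \citet{neykov}.

\begin{lemma}\label{lem:entropy}
Let $K$ be convex with diameter at most $\Delta$, and let $\epsilon^2\ge9\max\{\cM(K),s^2\}$. Then
\[
\log N(K,\epsilon)\le18(\epsilon/s)^2\log(e+\Delta/s).
\]
The same holds for random design, in the norm $\|\cdot\|_P$.
\end{lemma}
\begin{proof}
Let $c\in K$. If $\log N(K\cap\cB(c,2\epsilon),\epsilon)\ge6\epsilon^2/s^2$, then Lemma~\ref{lem:fano} gives $\cM(K)\ge\epsilon^2/8$, a contradiction. For $t\ge\epsilon$, the map $f\mapsto c+(\epsilon/t)(f-c)$ sends a $t$-packing of $K\cap\cB(c,2t)$ to an $\epsilon$-packing of $K\cap\cB(c,2\epsilon)$. So Lemma~\ref{lem:chain} applies with $a=6\epsilon^2/s^2$.
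\end{proof}

\begin{lemma}\label{lem:width}
Let $K=\conv T$, where $T$ has diameter $\Delta$ and satisfies \eqref{eq:q} with $q\ge1$. Put $\ell=\log(e+\Delta/s)$ and $r_K^2=\ell^{3/2}(\cM(K)+s^2q)$. For every ball $\cB(c,r)$ that meets $K$,
\[
s\,\E\sup_{f\in K\cap\cB(c,r)}G(f-c)\le Cr_K(r+r_K).
\]
\end{lemma}
\begin{proof}
Take $\epsilon^2=9(\cM(K)+s^2q)$. By Lemma~\ref{lem:gauss}(c), $s\,\omega_T(\epsilon)\le Cs\epsilon\sqrt{q\ell}\le C\epsilon^2\sqrt\ell$. By Theorem~\ref{thm:hull} and Lemma~\ref{lem:entropy}, the left side is at most $C\epsilon^2\sqrt\ell+C(r+\ell\epsilon)\epsilon\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lse}]
Let $f^*$ be the point of $K$ nearest to $\theta$. Since $K$ is convex, $\|y-\hat\theta\|^2+\|\hat\theta-f^*\|^2\le\|y-f^*\|^2$. By \eqref{eq:basic},
\[
\|\hat\theta-\theta\|^2-\|f^*-\theta\|^2\le\sup_{f\in K}\{2sG(f-f^*)-\|f-f^*\|^2\}.
\]
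By Lemma~\ref{lem:width}, Lemma~\ref{lem:peel} applies with $b=2s$ and $\Lambda=Cr_K/s$. The right side thus has expectation at most $Cr_K^2$.
\end{proof}

\section{Dropout as Aggregation}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
We have $\sum_jh_j=(1-\nu)\bar g$ and $p/(m(1-p))=\nu/(1-\nu)$. Hence $\hat R(h)=\nu(1-\nu)(\|\bar g\|^2+V(g))$, and
\[
\hat L_{\rm drop}(h)=\|y\|^2-2(1-\nu)\langle y,\bar g\rangle+(1-\nu)\|\bar g\|^2+\nu(1-\nu)V(g).
\]
This is the first claim. The second form of $Q$ follows from $\frac1m\sum_j\|y-g_j\|^2=\|y-\bar g\|^2+V(g)$.
\end{proof}

From now on, $\hat g$ denotes the minimizer of $Q$ that corresponds to $\hat h$; its mean is $\hat f$. The next lemma recovers, at finite width, the quadratic growth that strong convexity provides for $Q$-aggregation over a simplex.

\begin{lemma}\label{lem:swap}
For every $y\in\R^n$ and every $g^*\in\cH^m$ with mean $f^*$,
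\begin{equation}\label{eq:swap}
\|y-\hat f\|^2+\frac p4\Big(\|\hat f-f^*\|^2+\frac{V(\hat g)+V(g^*)}k\Big)\le\|y-f^*\|^2+2\nu V(g^*).
\end{equation}
If moreover $p\ge1/2$ and $\frac1m\sum_j\|g_j^*\|^2\le2\alpha^2$, then with $A^2=\frac1m\sum_j\|\hat g_j\|^2$,
\begin{equation}\label{eq:swap2}
\|y-\hat f\|^2+\frac1{16}\big(\|\hat f-f^*\|^2+\nu A^2\big)\le\|y-f^*\|^2+5\nu\alpha^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $W=V(\hat g)+V(g^*)$, and let $i,j$ be independent and uniform in $\{1,\dots,m\}$. Form $g'$ from $\hat g$ by replacing $\hat g_i$ with $g_j^*$. Its mean is $\hat f+(g_j^*-\hat g_i)/m$, and $\E\|g_j^*-\hat g_i\|^2=\|f^*-\hat f\|^2+W$. Using the second form of $Q$ and the identity
\[
-2\langle y-\hat f,f^*-\hat f\rangle=\|y-f^*\|^2-\|y-\hat f\|^2-\|f^*-\hat f\|^2,
\]
we find
\[
0\le m\,\E[Q(g')-Q(\hat g)]=Q(g^*)-Q(\hat g)-(1-\nu)S,\qquad S=\Big(1-\frac1m\Big)\|\hat f-f^*\|^2-\frac Wm .
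\]
Also $Q(g^*)-Q(\hat g)\ge0$. Since $0\le p/2\le1-\nu$, these two inequalities give
\[
Q(g^*)-Q(\hat g)\ge\frac p2S\ge\frac p4\|\hat f-f^*\|^2-\frac\nu2W,
\]
where we used $m\ge2$ and $p/m\le\nu$. By the first form of $Q$, this says
\[
\|y-\hat f\|^2+\frac p4\|\hat f-f^*\|^2+\frac\nu2W\le\|y-f^*\|^2+2\nu V(g^*),
\]
which implies \eqref{eq:swap}. For \eqref{eq:swap2}, use $V(g^*)\le2\alpha^2$, $\nu\le1/2$, and
\[
A^2=V(\hat g)+\|\hat f\|^2\le V(\hat g)+2\|\hat f-f^*\|^2+4\alpha^2 .\qedhere
\]
\end{proof}

For $t\ge8$ we have $\cE(k)\subseteq(t/8)\cE(k)$, and $\cH=\cE(0)$ is invariant under scaling. Lemma~\ref{lem:chain} therefore gives, for sets $A$ of diameter at most $\Delta$,
\begin{align}
\log N(A,8)&\le3D(k)\log(e+\Delta/8)&&\text{if }A\subseteq\cE(k),\label{eq:entk}\\
\log N(A,u)&\le3D(0)\log(e+\Delta/u)&&\text{if }A\subseteq\cH\text{ and }u>0.\label{eq:ent0}
\end{align}
Since $\cH$ contains a line, $D(k)\ge D(0)\ge\log4$.

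The set $\cE(k)$ need not be convex. The next lemma compares it locally with a convex hull.

\begin{lemma}\label{lem:local}
Let $k\ge1$ and $c\in\cH$. Define $\phi(w)=w/(1+\|w\|^2/k)$, $T=\phi(\cH-c)$ and $K=\conv T$.
\begin{enumerate}
\item[(a)] $K\subseteq\cB(0,\sqrt k/2)$ and $c+K\subseteq\cE(k)$.
\item[(b)] If $g\in\cH$ is finitely supported and $\E\|g-c\|^2\le ak$, then $\E g-c\in(1+a)K$.
\item[(c)] $\log N(T,u)\le4D(0)\log(e+4k/u^2)$ for all $u>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Clearly $\|\phi(w)\|\le\sqrt k/2$. The point $c+\phi(w)$ is the mean of the law that puts mass $1/(1+\|w\|^2/k)$ on $c+w$ and the rest on $c$. This law has second moment at most $k$ about $c$. The same holds for mixtures of such laws, and the second moment bounds the variance.

(b) Write $\E g-c=\E[(1+\|g-c\|^2/k)\,\phi(g-c)]$. The weights sum to at most $1+a$, and $0\in T$.

(c) With $z=\|w\|^2/k$, the Jacobian of $\phi$ is symmetric, with eigenvalues $1/(1+z)$ and $(1-z)/(1+z)^2$. So $\phi$ is $1$-Lipschitz. If $\|w\|>2k/u$, then $\|\phi(w)\|<u/2$, and a $u$-packing contains at most one such point. Hence $N(T,u)\le1+N(\cH\cap\cB(c,2k/u),u)$. Now apply \eqref{eq:ent0}.
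\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $g^*$ attain $\opt(\theta)$, and let $f^*$ be its mean. For $g\in\cH^m$, set
\[
\rho_g^2=\|\bar g-f^*\|^2+\frac{V(g)+V(g^*)}k .
\]
We claim that for every $r>0$ for which the index set is nonempty,
\begin{equation}\label{eq:claim}
\E\sup_{\rho_g\le r}G(\bar g-f^*)\le\Lambda r,\qquad\text{where }\Lambda=C\sqrt{D(k)\log^3(2k)}\ge1 .
\end{equation}
Dividing $g$ and $g^*$ by $r$, we may assume that $r=1$. Then $V(g^*)\le k$, so some member $c\in\cH$ of $g^*$ has $\|c-f^*\|\le\sqrt k$. If $\rho_g\le1$, then
\[
\frac1m\sum_j\|g_j-c\|^2=V(g)+\|\bar g-c\|^2\le k+(1+\sqrt k)^2\le5k .
\]
Take $T$ and $K$ from Lemma~\ref{lem:local}. By part (b),
\[
\frac{\bar g-c}6\in K\cap\cB\Big(\frac{f^*-c}6,\frac16\Big).
\]
By part (a), $K$ has diameter at most $\sqrt k$, and \eqref{eq:entk} gives $\log N(K,8)\le CD(k)\log(2k)$. By part (c) and Lemma~\ref{lem:gauss}(c), $\omega_T(8)\le C\sqrt{D(0)\log(2k)}$. Theorem~\ref{thm:hull} with $\epsilon=8$ now proves \eqref{eq:claim}.

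By \eqref{eq:basic} and \eqref{eq:swap},
\[
\|\hat f-\theta\|^2-\opt(\theta)\le\frac p4\sup_{g\in\cH^m}\Big\{\frac{8s}pG(\bar g-f^*)-\rho_g^2\Big\}.
\]
By Lemma~\ref{lem:peel} with $b=8s/p$, the right side is at most $Cs^2(\Lambda^2+t)/p$ with probability at least $1-e^{-t}$, and its expectation is at most $Cs^2\Lambda^2/p$.

\emph{Lower bound.} Let $\delta^2=s^2D(k)/512$. By the definition of $D(k)$ and scaling, some ball of radius $16\delta$ contains an $8\delta$-packing $\theta_1,\dots,\theta_N\in\cE(k\delta^2)$ with $\log N=D(k)\ge\log4$. Since $(16\delta)^2/(2s^2)=D(k)/4$, Lemma~\ref{lem:fano} shows that every estimator has
\begin{equation}\label{eq:lower}
\max_i\E_{\theta_i}\|\tilde f-\theta_i\|^2\ge16\delta^2\Big(1-\frac14-\frac12\Big)=4\delta^2 .
\end{equation}
Now draw $g_1,\dots,g_m$ independently from a law on $\cH$ with mean $\theta_i$ and variance at most $k\delta^2$. Then
\[
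\opt(\theta_i)\le\E\big[\|\theta_i-\bar g\|^2+2\nu V(g)\big]\le\frac{k\delta^2}m+2p\delta^2\le3\delta^2 .
\]
Thus $\Reg(\tilde f)\ge\delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
The lower bounds were noted above. By comparing volumes, an $8$-packing of a ball of radius $16$ in a $j$-dimensional subspace has at most $5^j$ points. This proves the bound in terms of the span.

Let $A=\cE(k)\cap\cB(c_0,16)$ be nonempty, and choose $c\in\cH$ within $\sqrt k$ of a point of $A$. Each point of $A$ is the mean of a law on $\cH$ whose second moment about $c$ is at most $k+(32+\sqrt k)^2$. By Lemma~\ref{lem:local}(b), $A-c\subseteq C_1K$ for an absolute constant $C_1$. Take a maximal $(1/C_1)$-packing of $T$. Its points have norm at most $\sqrt k$, so by random sampling their $\lceil C_1^2k\rceil$-term averages form a $(2/C_1)$-net of $K$. By Lemma~\ref{lem:local}(c), $A$ is covered by $\exp(CkD(0)\log(2k))$ balls of radius $2$. Each contains at most one point of an $8$-packing.

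For ReLU units, Sauer's lemma gives at most $(n+1)^d$ activation patterns. The units with a given pattern lie in a subspace of dimension at most $d$. Hence $D(0)\le d\log(5(n+1))$.

For matrix completion, enlarging the radius to $17$ lets us ignore the closure. Let $(i_t,j_t)$ be the $t$-th observed entry, and let $c$ be the center of the ball. Consider the quadratic polynomials $u_{i_t}v_{j_t}-c_t-z$, for $t\le n$ and integers $|z|\le17\sqrt n+1$. Two units in the ball on which these polynomials have the same signs differ by at most $1$ in each coordinate. Any $M\ge d$ quadratic polynomials in $d$ variables have at most $(CM/d)^d$ sign patterns \citep{pollack}. Here $d\le M\le Cn^{3/2}$, so $D(0)\le Cd\log(2n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Here $k=3/2$. Theorem~\ref{thm:main}, Proposition~\ref{prop:cap} and \eqref{eq:optbounds} bound the left side by $Cs^2D(0)$. The argument for \eqref{eq:lower}, applied to $\cE(0)=\cH$, gives $\cM(\cH)\ge s^2D(0)/128$.

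Suppose that $\cH$ is not convex. By Motzkin's theorem, a closed non-convex subset of Euclidean space has a point $\theta_0$ with two distinct nearest points $h_+$ and $h_-$. Let $a$ be their common distance from $\theta_0$, let $\gamma=\|h_+-h_-\|$, and for $R>0$ put $\theta_\pm=R\theta_0\pm s(h_+-h_-)/\gamma$. For every $f\in\cH$,
\[
\sum_\pm\|f-\theta_\pm\|^2\ge2R^2a^2+2s^2,\qquad\text{whereas}\qquad\sum_\pm\|Rh_\pm-\theta_\pm\|^2=2R^2a^2+2s^2-2Rs\gamma .
\]
So the excess losses of $f$ at $\theta_+$ and at $\theta_-$ are nonnegative and sum to at least $2Rs\gamma$. The two laws of $y$ have means two standard deviations apart, so the minimum of their densities has integral at least $1/4$. One of the two expected excess losses is therefore at least $Rs\gamma/4$. Let $R\to\infty$.
\end{proof}

\section{Matrix Completion and Non-linear Networks}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
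We have $\cF_\alpha=\conv T$ for $T=\{h\in\cH:\|h\|=\alpha\}$. By \eqref{eq:ent0}, Lemma~\ref{lem:width} applies with $q=3D(0)$, and then $r_K\le Cr_\alpha$. Put $r_1^2=\nu\alpha^2\ge r_\alpha^2$.

Sample $m$ independent points from a law on $T$ whose mean is the point of $\cF_\alpha$ nearest to $\theta$. Since $1/m\le1/k\le2\nu$, some outcome $g^*\in T^m$ has a mean $f^*$ with
\[
\|f^*-\theta\|^2\le\min_{f\in\cF_\alpha}\|f-\theta\|^2+2r_1^2 .
\]
Let $\rho_g^2=\|\bar g-f^*\|^2+\frac\nu m\sum_j\|g_j\|^2$. If $r\ge r_1$ and $\rho_g\le r$, then $\frac1m\sum_j\|g_j\|\le\alpha r/r_1$. Hence
\[
\frac{r_1}r\,\bar g\in\cF_\alpha\cap\cB\Big(\frac{r_1}rf^*,r_1\Big),
\]
and Lemma~\ref{lem:width} gives $\E\sup_{\rho_g\le r}G(\bar g-f^*)\le Cr_1r/s$. By \eqref{eq:basic} and \eqref{eq:swap2},
\[
\|\hat f-\theta\|^2\le\|f^*-\theta\|^2+5r_1^2+\frac1{16}\sup_g\{32sG(\bar g-f^*)-\rho_g^2\}.
\]
Lemma~\ref{lem:peel}, with $b=32s$ and $\Lambda=Cr_1/s$, bounds the expectation of the supremum by $Cr_1^2$.

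For the second claim, recall that a $j$-dimensional Euclidean ball of radius $a$ has minimax risk at least $\min\{a^2,s^2j\}/C$. For ReLU units, $v^\top x=(v^\top x)_+-(-v^\top x)_+$, and the two terms are orthogonal. So $\cF_\alpha$ contains the $d$-dimensional ball of linear functions of norm at most $\alpha/\sqrt2$. For matrix completion, fixing one factor to be all ones shows that $\cH$ contains a subspace of dimension at least $d/2$. In both cases $\cM(\cF_\alpha)\ge s^2d/C$ when $\alpha^2\ge s^2d$. Proposition~\ref{prop:cap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $F=\cF_\alpha^P$, $U=\alpha B$, $\ell=\log(3n+\alpha\sqrt n)$ and $\epsilon^2=9(\cM_P+d/n)$. As in the previous proof, $F$ contains a ball of linear functions, so $\epsilon^2\le C\cM_P$. Supremum norms below are taken over the ellipsoid $\{x\in\operatorname{range}\Sigma:x^\top\Sigma^\dagger x\le\beta B^2\}$, which contains $x$ almost surely.

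\emph{Step 1: a uniform deviation bound.} We have $F=\conv T$, where $T$ consists of the functions $\pm(v^\top x)_+$ of norm $\alpha$ in $L_2(P)$. By retentiveness, these have $v^\top\Sigma v\le\alpha^2/\beta$. Hence $F$ is bounded by $U$. A net of the parameters $v$ gives a $(U/n)$-net of $T$ in the supremum norm, of size at most $2(1+2n)^d$. Let $\cN$ be the union of this net and a maximal $\epsilon$-packing of $F$ in $L_2(P)$. By Lemma~\ref{lem:entropy}, we may fix $H=C\ell n\epsilon^2$ with $H\ge\log(2|\cN|^2)+\log(3n)$.

Apply Lemma~\ref{lem:merge} in $L_2(P)$, where $J\le C\ell$. Each $f\in F$ can be written as
\begin{equation}\label{eq:decomp}
f=\E X+e_1+e_2,\qquad e_1\in J\conv\cR,\qquad\|e_2\|_\infty\le U/n,
\end{equation}
where $X\in\cN$ satisfies $\E\|X\|_P\le\|f\|_P+U/n+(J+5)\epsilon$.

Let $(x_i,\zeta_i)$ be i.i.d., with $\E[|\zeta|^j\mid x]\le C^jj!$ for all $j\ge1$. Define the linear functional
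\[
Z(f)=\frac1n\sum_i\zeta_if(x_i)-\E[\zeta f(x)].
\]
By Bernstein's inequality and a union bound, with probability at least $1-3e^{-t}$ we have $\frac1n\sum_i|\zeta_i|\le C(1+t)$ and
\[
|Z(f)|\le C\Big(\|f\|_P\sqrt{\frac{H+t}n}+U\frac{H+t}n\Big)\qquad\text{for all }f\in\cN\cup\cR .
\]
On this event, \eqref{eq:decomp} gives
\begin{equation}\label{eq:dev}
|Z(f)|\le C\Big((\|f\|_P+\ell\epsilon)\sqrt{\frac{H+t}n}+\ell U\frac{H+t}n\Big)\qquad\text{for all }f\in F .
\end{equation}

\emph{Step 2: two consequences.} By sampling, as before, fix a deterministic $g^*\in T^m$ whose mean $f^*$ has $L(f^*)\le\inf_FL+3\nu\alpha^2$. Let $r=C_2Y\ell\epsilon$, for a sufficiently large absolute constant $C_2$.

First let $\zeta$ be an independent random sign. Integrating \eqref{eq:dev} over $t$ shows that, for any $r'>0$,
\[
U\,\E\sup_{f\in F,\ \|f\|_P\le r'}Z(f)\le C\big(r'Y\ell\epsilon+Y^2\ell^2\epsilon^2\big).
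\]
So Lemma~\ref{lem:bbm} applies at a radius of order $Y\ell\epsilon$. Next, use \eqref{eq:dev} with $\zeta=(y-f^*(x))/Y$ and $t=\log(3n)$, and let $Z$ refer to this choice from now on. By homogeneity, with probability at least $1-2/n$, all $a>0$ and $f\in aF$ satisfy
\begin{equation}\label{eq:two}
\big|\|f\|^2-\|f\|_P^2\big|\le\frac1{100}\|f\|_P^2+a^2r^2,\qquad Y|Z(f)|\le r\|f\|_P+ar^2 .
\end{equation}
For large $C_0$, the hypothesis of the theorem and $\nu\le1/2$ imply $r\le\alpha/2$. Applying \eqref{eq:two} to $T$ then shows that every unit $h$ has $\frac14\|h\|_P^2\le\|h\|^2\le2\|h\|_P^2$.

\emph{Step 3: the risk.} On this event \eqref{eq:swap2} applies to $g^*$, and $w=\hat f-f^*$ lies in $aF$ for $a=1+2A/\alpha$. Expanding the squares,
\[
L(\hat f)-L(f^*)=\|y-\hat f\|^2-\|y-f^*\|^2+\|w\|_P^2-\|w\|^2+2YZ(w).
\]
By \eqref{eq:swap2} and \eqref{eq:two}, this is at most
\[
5\nu\alpha^2-\frac{\nu A^2}{16}-\frac1{20}\|w\|_P^2+2r\|w\|_P+4a^2r^2\ \le\ 5\nu\alpha^2+28r^2+\Big(\frac{32r^2}{\alpha^2}-\frac\nu{16}\Big)A^2 .
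\]
For large $C_0$ we have $\nu\alpha^2\ge512r^2$. The last term is then nonpositive, and the theorem follows.
\end{proof}

\end{document}
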